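# Sharp Lower Bounds for the Sharir–Welzl Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matoušek constructed abstract optimization problems of dimension $d$ with $2d$ constraints on which the Sharir–Welzl algorithm makes $\Omega(e^{\sqrt{2d}}/d^{1/4})$ basis changes in expectation. We construct linear programs of the same size on which the algorithm, started from a suitable basis, makes $\exp(\sqrt{2d\ln d}-o(\sqrt d))$ basis changes with probability tending to 1. This matches the upper bound of Matoušek, Sharir and Welzl, including the constant in the exponent. More generally, for $n$ constraints with $d+d^{1/2+\varepsilon}\le n\le e^{o(d)}$ and fixed $\varepsilon>0$, the worst-case expected number of basis changes is
$$\exp\Big((2+o(1))\sqrt{d\ln\tfrac{n-d}{\sqrt d}}\,\Big),$$
both for linear programs and for basis-regular LP-type problems.

## 1 Introduction

The first subexponential bounds for simplex-type algorithms were obtained by Kalai [Kal92] and by Matoušek, Sharir and Welzl [MSW96]. The latter paper analyzes an algorithm of Sharir and Welzl [SW92], now also known as (dual) Random-Facet. For $d$ variables and $n$ constraints it bounds the expected number of basis changes by $\exp(2\sqrt{d\ln(n/\sqrt d)}+O(\sqrt d+\ln n))$. The proof applies to all basis-regular LP-type problems. Strongly polynomial algorithms for linear programming, based on other methods, have recently been announced (see [LTF26] and the references there). Our subject is the exact worst-case behavior of the Sharir–Welzl algorithm.

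Matoušek [Mat94] gave abstract problems with $n=2d$ that require $\Omega(e^{\sqrt{2d}}/d^{1/4})$ expected basis changes from a random initial basis. For this $n$ the exponent of the upper bound is about $\sqrt{2d\ln d}$, so an unbounded factor remained between the two exponents. Moreover, his hard instances are not linear programs: Gärtner [Gär02] showed that the realizable members of the family are solved in $O(d^2)$ expected steps. For linear programs, Friedmann, Hansen and Zwick [FHZ14] proved a lower bound of $2^{\tilde\Omega(n^{1/3})}$.

Later upper bounds might suggest that the logarithm is an artifact of the analysis. In Matoušek's examples the bases are the vertices of a cube, and on cubes the algorithm needs at most $e^{2\sqrt d}$ expected steps [Gär02]. Zwick [Zwi26] recently proved the bound $\exp(O(\sqrt{d\ln(n/d)}))$ when the bases are the vertices of a product of $d$ simplices. Hansen and Zwick [HZ15] obtained $2^{O(\sqrt d)}$ for general problems with $n=O(d)$ by modifying the algorithm.

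We show that for the original algorithm the logarithm is necessary, and so is the constant 2 in front of the square root. Put $L=\ln((n-d)/\sqrt d)$, and suppose that $d+d^{1/2+\varepsilon}\le n\le e^{o(d)}$. We construct a nondegenerate linear program and an initial basis for which the algorithm makes $\exp((2-o(1))\sqrt{dL})$ basis changes with probability $1-o(1)$ (Theorem 6.2). For $2d\le n\le d^{O(1)}$ the exponent is determined up to an additive $o(\sqrt d)$. In particular, the improvement in [HZ15] cannot be obtained by a better analysis of the original algorithm. Unlike in [Mat94], the initial basis is chosen together with the instance.

The construction must differ from a product of simplices. The algorithm keeps removing constraints that lie outside its basis, and we need a long computation even when only about $\sqrt d$ of these are left. We therefore keep almost all the important constraints inside the basis, where they cannot be removed. A Boolean circuit, encoded in the linear program, releases them about $\sqrt d$ at a time. The constraints that take their places in the basis are shared by all parts of the construction.

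Several ingredients come from earlier work. Protecting a constraint by making many copies of it, and representing one bit by a group of constraints, are devices used in [FHZ14]. The random triangular matrix of Section 6 and its row-by-row analysis are adapted from [Mat94]. The way this matrix is used resembles Schulman's tree codes [Sch96].

## 2 The Sharir–Welzl algorithm

We use the terminology of [SW92, Mat94]. Let $H$ be a finite set of constraints, and let $w$ assign to each subset a value in a linearly ordered set. A *basis* is a set all of whose proper subsets have smaller value. A *basis for* $G$ is a basis $B\subseteq G$ with $w(B)=w(G)$. A constraint $h$ *violates* $G$ if $w(G\cup\{h\})>w(G)$.

The pair $(H,w)$ is a *basis-regular LP-type problem* of dimension $d$ if three conditions hold for sets whose value is at least some threshold $w_0$:

- adding constraints never decreases the value;
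- if $F\subseteq G$ and $w(F)=w(G)$, then every constraint violating $G$ violates $F$;
- every basis has exactly $d$ elements, and $d$ is the largest size of any basis of the problem.

Bases of value at least $w_0$ are called *regular*.

For a feasible linear program in $d$ variables, $w(G)$ is the lexicographically smallest point satisfying $G$, or $-\infty$ if there is none. A regular basis then consists of $d$ constraints with independent normals whose common boundary point, its *vertex*, is their lexicographic minimum. This property depends only on the normals. If $w(G)$ is finite, the bases for $G$ are the regular bases contained in $G$ whose vertex satisfies $G$. We call the program *nondegenerate* if no $d+1$ bounding hyperplanes meet. In that case the basis for $G$ is unique, and we denote it by $B(G)$.

The algorithm receives a set $G$ and a regular basis $T\subseteq G$, and it returns a basis for $G$.

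```
LpType(G, T):
    if G = T, return T
    pick h in G \ T uniformly at random
    B := LpType(G \ {h}, T)
    if h does not violate B, return B
    T' := a basis for B ∪ {h}          (a basis change)
    return LpType(G, T')
```

**Theorem 2.1** [MSW96] *On a basis-regular LP-type problem of dimension $d$ with $n$ constraints, the expected number of basis changes is at most* $\exp(2\sqrt{d\ln(n/\sqrt d)}+O(\sqrt d+\ln n))$.

We also need a version of this bound in terms of $n-d$. Throughout the paper,
$$L=\ln\frac{n-d}{\sqrt d}.$$
The analysis in [MSW96] assigns to each call a *hidden dimension* between $0$ and $d$. Let $\Phi(k,m)-1$ be the largest expected number of basis changes in a call with hidden dimension at most $k$ and $|G\setminus T|=m$. It is shown there that $\Phi(k,0)=1$ and
$$\Phi(k,m)\le\Phi(k,m-1)+\frac1m\sum_{i=1}^{\min(k,m)}\Phi(k-i,m).\tag{1}$$
The following is a routine consequence.

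**Corollary 2.2** *If $2\le L\le d$, the expected number of basis changes is at most* $\exp\big((2+O(\frac{\ln L}{L}))\sqrt{dL}\big)$.

**Proof:** Put $\alpha=\sqrt{L/d}$ and $\varphi_j=\frac1j\sum_{i=1}^je^{-\alpha i}$. Induction using (1) gives
$$\Phi(k,m)\le e^{\alpha k}\prod_{j=1}^m(1-\varphi_j)^{-1}.$$
For $j\le2/\alpha$ we have $1-\varphi_j\ge\alpha j/6$, so these factors contribute at most $e^{6/\alpha}$. For $j>2/\alpha$ we have $\varphi_j\le1/(\alpha j)<1/2$, and hence $-\ln(1-\varphi_j)\le(\alpha j)^{-1}+(\alpha j)^{-2}$. Thus
$$\ln\Phi(d,n-d)\le\alpha d+\frac{\ln(\alpha(n-d))+O(1)}{\alpha}.$$
It remains to substitute $\alpha(n-d)=\sqrt L\,e^L$. $\square$

For the lower bound we unroll the chain of first recursive calls. On a nondegenerate program, a call $(G,T)$ removes the constraints of $G\setminus T$ one by one in uniformly random order. Suppose that $h$ is removed from the current set $G'$. Then $h$ violates $B(G'\setminus\{h\})$ exactly when $h\in B(G')$. In that case there is one basis change, followed by a *child* call
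$$(G',T'),\qquad T'=\big(B(G'\setminus\{h\})\cup\{h\}\big)\setminus\{h'\},\tag{2}$$
where $h'$ is the constraint leaving the basis. The child uses fresh random choices. The number of basis changes is the number of descendants of the initial call.

We generate the removal order in continuous time. When a call is born, the constraints of $G\setminus T$ receive independent exponential lifetimes with a common mean. A child is born at the moment of the removal that causes it. This time is a device of the analysis and is unrelated to the order of execution.

## 3 Query circuits and a branching process

Let $\Gamma$ be a set of $K$ *items*, each with a color in $[S]=\{1,\dots,S\}$. An input is a set $R\subseteq\Gamma$ of *broken* items; the others are *intact*. A *query circuit* is a sequence of gates with values in $\{0,1\}$, of two kinds.

- A *NOR gate* has a set of earlier gates as inputs. Its value is 1 iff all of them have value 0.
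- A *query gate* has an item $\gamma$ and an earlier gate, called its *control*. Its value is 1 iff the control has value 1 and $\gamma$ is intact.

An item is *queried on $R$* if the control of one of its query gates has value 1. Let $X(R)$ be the set of items not queried on $R$. We always require that *the items of $X(R)$ have distinct colors, for every $R$*.

The evaluations on $R$ and on $R\cup\{\gamma\}$ agree until $\gamma$ is first queried. Therefore
$$\gamma\notin X(R)\quad\Longrightarrow\quad\gamma\notin X(R\cup\{\gamma\}).\tag{3}$$

A circuit defines a branching process. A *particle* has a state $(R,X)$, where $X$ is its set of *exposed* items and stays fixed during its life. Each particle has its own independent Poisson clocks of rate 1: one for each exposed item, and a *death clock*. The rules are as follows.

- Suppose that an intact item $\gamma\in X$ rings. If $\gamma$ is queried on $R$, a child with state $(R,\,X(R\cup\{\gamma\}))$ is born. Whether or not this happens, the parent then adds $\gamma$ to its own set $R$.
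- If a broken item of $X$ rings, or the death clock rings, the particle dies. Its children are not affected.

Note that $\gamma$ is intact in the child. We fix an item $\gamma_0$ that is queried on $\emptyset$, and start at time 0 with a root particle in state $(\emptyset,X(\{\gamma_0\}))$. Let $Z(t)$ be the number of its descendants born by time $t$.

## 4 A linear program for a circuit

We show that the Sharir–Welzl algorithm can be made to follow this process. For each item $\gamma$, append to the circuit a NOR gate whose inputs are the controls of all query gates for $\gamma$. Its value is 1 iff $\gamma\in X(R)$. Let $A$ be the total number of gates, and let $g\ge2$ be an integer.

The variables, in lexicographic order of importance, are:

- $x_\nu$ for each gate $\nu$, in the order of the circuit;
- $v_\gamma$ for each item $\gamma$;
- $y_{\gamma,i}$ for each item $\gamma$ and each $i\in[g+1]$.

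We write $u_\gamma$ for the variable of the gate appended for $\gamma$, and we put
$$Y_k(\gamma)=\sum_{i=1}^{g+1}i^k\,y_{\gamma,i},\qquad\Lambda=K(g+1)+1,\qquad M=4\Lambda(g+1)^3.$$
Each item $\gamma$ owns $g$ *fragile* constraints
$$h_{\gamma,i}:\quad y_{\gamma,i}\ge0\qquad(i\in[g]).$$
The remaining inequalities are called *robust*. For every NOR gate $\nu$ we require
$$x_\nu\ge0,\qquad x_\nu\ge1-\sum_{\kappa\text{ input of }\nu}x_\kappa.\tag{4}$$
For every query gate $\nu$ with item $\gamma$ and control $\kappa$ we require
$$x_\nu\ge0,\qquad x_\nu\ge1+Y_0(\gamma)-M(1-x_\kappa).\tag{5}$$
For every item $\gamma$ we require
$$y_{\gamma,g+1}\ge0,\qquad Y_1(\gamma)\ge0,\qquad v_\gamma\ge0,\qquad v_\gamma\ge Y_2(\gamma)-Mu_\gamma.\tag{6}$$
Finally, for every color class $\Gamma'$ and every $i\in[g+1]$ we require
$$\sum_{\gamma\in\Gamma'}y_{\gamma,i}\ \ge\ \Lambda\Big(2\sum_{\gamma\in\Gamma'}u_\gamma-1\Big).\tag{7}$$

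The numbers of variables and of robust inequalities are
$$d_0=A+K(g+2),\qquad U=2A+4K+S(g+1).$$
Let $d\ge d_0$ and $n\ge d+U$. We add $d-d_0$ dummy variables, each with a single constraint saying that it is nonnegative. These constraints lie in every regular basis and are never removed, so we ignore them from now on. There are at most $d$ fragile and dummy constraints together. Hence we can obtain a set $H$ of exactly $n$ constraints by taking at least
$$\lambda=\lfloor(n-d)/U\rfloor$$
copies of each robust inequality. The copies will be made distinct shortly.

Call $G\subseteq H$ *admissible* if it contains a copy of every robust inequality and, for each item $\gamma$, the set of indices $i\in[g]$ with $h_{\gamma,i}\notin G$ has the form $\emptyset$, $\{s\}$ or $\{s,s+1\}$. In the last two cases we regard $\gamma$ as broken and write $s_\gamma=s$. If $s<g$, we call $h_{\gamma,s+1}$ the *companion* of $\gamma$.

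**Lemma 4.1** *Let $G$ be admissible, with set of broken items $R$. Then $w(G)$ is the following point.*

(a) *Each $x_\nu$ is the value of gate $\nu$ on input $R$.*

(b) *If $\gamma$ is queried and intact, then $v_\gamma=0$ and all $y_{\gamma,i}$ are $0$.*

(c) *If $\gamma$ is queried and broken, with $s=s_\gamma$, then $v_\gamma=s(s+1)$, $y_{\gamma,s}=-(s+1)$, $y_{\gamma,s+1}=s$, and the other $y_{\gamma,i}$ are $0$.*

(d) *If $\gamma\in X(R)$, then $v_\gamma=0$ and $y_{\gamma,i}=\Lambda-\sum_{\gamma'}y_{\gamma',i}$, where $\gamma'$ runs over the other items of the same color.*

**Proof:** The items $\gamma'$ in (d) are all queried, so the point is well defined and the coordinates $y_{\gamma,i}$ in (d) lie in $(0,2\Lambda)$. In case (c) we have $Y_0=-1$, $Y_1=0$ and $Y_2=s(s+1)$.

We first check feasibility. The only negative coordinates are the $y_{\gamma,s}$ in (c), whose constraints are missing from $G$. The second inequality of (5) is an equality when the control is 1, and is strict by the choice of $M$ when the control is 0. The last inequality of (6) is an equality for queried items and is strict for the others. Inequality (7) is an equality if the color occurs in $X(R)$, and is strict otherwise. The remaining inequalities are immediate.

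Now consider any point satisfying $G$. Suppose that it agrees with (a) on the gates before $\nu$. If gate $\nu$ has value 0, we have $x_\nu\ge0$. If it has value 1, then $x_\nu\ge1$ by (4) or (5), since $Y_0(\gamma)\ge0$ for an intact item. So for lexicographic minimality we may assume that all of (a) holds.

For a queried intact item, (5) now gives $Y_0(\gamma)\le0$, so all $y_{\gamma,i}$ vanish. For a queried broken item, (5) gives $Y_0(\gamma)\le-1$. With $s=s_\gamma$ we obtain from (6)
$$v_\gamma\ge Y_2(\gamma)=\sum_i(i-s)(i-s-1)\,y_{\gamma,i}+(2s+1)Y_1(\gamma)-s(s+1)Y_0(\gamma)\ge s(s+1).$$
Equality forces $y_{\gamma,i}=0$ for $i\notin\{s,s+1\}$, $Y_1(\gamma)=0$ and $Y_0(\gamma)=-1$. These are the values in (c). For all other items $v_\gamma\ge0$.

Thus the stated $v_\gamma$ are the smallest possible, and they determine $y$ on the queried items. Finally, (7) bounds each remaining $y_{\gamma,i}$ from below by its value in (d). $\square$

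**Lemma 4.2** *Let $G$ and $R$ be as above. A basis for $G$ contains no companion and no fragile constraint of an item in $X(R)$. It contains all other fragile constraints of $G$.*

**Proof:** By Lemma 4.1, the constraints in the first assertion are not tight at $w(G)$. For any other fragile constraint $h=h_{\gamma,i}\in G$ it suffices to show that $w(G\setminus\{h\})<w(G)$.

If $\gamma$ is intact, then $G\setminus\{h\}$ is admissible, and $\gamma$ is still queried by (3). By Lemma 4.1(c) the new optimum has $y_{\gamma,i}<0$, so it differs from $w(G)$.

If $\gamma$ is broken, then $i\notin\{s,s+1\}$, where $s=s_\gamma$. Starting from $w(G)$, decrease $y_{\gamma,i}$ by a small $\epsilon>0$, and adjust $y_{\gamma,s}$ and $y_{\gamma,s+1}$ so that $Y_0(\gamma)$ and $Y_1(\gamma)$ are unchanged. Then $Y_2(\gamma)$ drops by $\epsilon(i-s)(i-s-1)>0$, and we lower $v_\gamma$ by the same amount. If $X(R)$ contains an item of the color of $\gamma$, we make the opposite changes in its $y$-coordinates, which preserves (7). All other constraints of $G\setminus\{h\}$ affected by these changes were strict. For small $\epsilon$ we get a lexicographically smaller point satisfying $G\setminus\{h\}$. $\square$

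We now relax all constraints by small generic amounts. The program stays feasible and becomes nondegenerate, and the regular bases do not change. If the amounts are small enough, every constraint that failed at the vertex of a regular basis still fails there. Hence, for admissible $G$, the unique basis $B(G)$ of the perturbed program is a basis for $G$ in the original one, and Lemma 4.2 applies to it. From now on $H$ is the perturbed program.

**Proposition 4.3** *There is a regular basis $T$ such that, for all $t,z>0$, the call* `LpType`$(H,T)$ *makes at least $z/2$ basis changes with probability at least*
$$\Pr[Z(t)\ge z]-2\eta,\qquad\text{where }\ \eta=U\exp\big(-\lambda e^{-t/g}\big).$$

**Proof:** We couple the tree of calls, with lifetimes of mean $g$, to the branching process. Say that a call with initial basis $T$ and current set $G'$ *matches* the state $(R,X)$ if:

(i) $G'$ is admissible and its set of broken items is $R$;

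(ii) $T$ contains no fragile constraint of an item in $X$;

(iii) the fragile constraints in $G'\setminus T$ of items outside $X$ are companions, with at most two exceptions. The exceptions are fixed when the call is born and are called *strays*.

Let $G'$ be admissible with broken set $R$. Let $\gamma\notin R$ be queried on $R$, and let $h=h_{\gamma,s}$. By Lemma 4.2 we have $h\in B(G')$, so removing $h$ produces the child call (2). We claim that this call matches $(R,X(R\cup\{\gamma\}))$ at its birth. Indeed, apply Lemma 4.2 to $G'\setminus\{h\}$. Together with (3) it gives (ii). It also gives (iii), where the only possible strays are $h'$ and $h_{\gamma,s+1}$.

In particular, taking $G'=H$, $\gamma=\gamma_0$ and $s=1$ in (2) defines a basis $T$ such that $(H,T)$ matches the root particle.

Give every ring of every clock in the branching process an independent uniform label from $[g]$. This splits each clock into $g$ independent clocks of rate $1/g$. In addition, give every particle a *private* clock of rate $1/g$ for each constraint, independent of everything else. The call associated with a particle removes constraints as follows:

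- $h_{\gamma,s}$ with $\gamma\in X$ is removed at the first ring of $\gamma$ with label $s$;
- the strays are removed at the first rings of the death clock with labels 1 and 2, respectively;
- every other constraint of $G\setminus T$ is removed at the first ring of its private clock.

The clocks keep running after the particle dies, and calls without an associated particle use fresh randomness. Every call thus has the correct distribution.

While the particle is alive, no stray is removed and no broken item of $X$ loses another constraint. A ring of an intact item of $X$ breaks that item both in the call and in the particle. Removing a companion preserves (i)–(iii). Hence the match persists until the particle dies or the last copy of some robust inequality is removed. By the claim above, each child that the particle has before then is matched by a child of the call.

Now condition on the entire branching process, and fix a particle born by time $t$. A given copy of a robust inequality can be lost along its line of ancestors only through a ring of a private clock, in time intervals of total length at most $t$. The private clocks are independent of the process. So all copies of the inequality are lost with probability at most $(1-e^{-t/g})^\lambda$, and the particle fails to be matched with probability at most $\eta$.

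By Markov's inequality, with conditional probability at least $1-2\eta$ at least half of the $Z(t)$ particles are matched. They correspond to distinct basis changes. $\square$

## 5 Stages, and a simple example

It remains to find a small circuit with many particles. Let $p$ be a large integer, and put
$$b=p^8,\quad S=(p+1)b+3p+1,\quad\sigma=p^{-7},\quad\theta=(p+1)^2\sigma,\quad r=p^2+p+1.$$
Then
$$S\theta=(1+O(1/p))\,p^4,\qquad S\theta^2=O(1/p).\tag{8}$$

The items are divided into *stages* $0,1,\dots,J$. Each stage has $S$ items, one of each color. The *run* of the circuit on an input starts in stage 0. A stage queries some of its own items in a sequence of *steps*. Depending only on the answers, it then does one of three things:

- it *passes*, and the run continues with the next stage;
- it *halts*, and $X(R)$ is the set of its items not queried in its steps;
- it *hands over*, and $X(R)$ is the whole next stage.

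If stage $J$ does not halt, we let $X(R)=\emptyset$. To make $X(R)$ equal to the prescribed set, the circuit finishes by querying all items outside that set and ignoring the answers. Since $X(R)$ lies within one stage, its colors are distinct. A particle has at most $S$ children.

A particle *enters stage $j$* if, at its birth, its exposed set is the whole of stage $j$, the run on $R$ reaches stage $j$, and all items of stages $j,j+1,\dots$ are intact. Let $P$ be such a particle, with $j<J$. A *successor* of $P$ is a descendant $Q$ with the following properties:

- $Q$ is at most $r$ generations below $P$ and is born within time $\theta$ after $P$;
- the exposed sets of the particles strictly between $P$ and $Q$ come from runs that halt in stage $j$;
- the exposed set of $Q$ comes from a run that hands over at stage $j$, and $Q$ enters stage $j+1$.

Only items of stage $j$ break along such a line of descent. So the distribution of the number of successors depends only on the design of stage $j$. This number is at most $W=2S^r$. No successor of $P$ descends from another one, so their subtrees are independent. Consecutive stages of the same design therefore give a Galton–Watson process.

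We recall a standard estimate. If a Galton–Watson process starts with $N_0$ individuals and its offspring distribution has mean $\mu>1$ and variance $V$, then the size $N_k$ of generation $k$ satisfies $\operatorname{Var}(N_k/\mu^k)\le N_0V/(\mu(\mu-1))$. By Chebyshev's inequality,
$$\Pr\big[N_k<\tfrac12N_0\mu^k\big]\le\frac{4V}{N_0\,\mu(\mu-1)}.\tag{9}$$

Our first design is the *parity stage*. It queries all its items. It passes if an even number of them are broken, and hands over otherwise.

**Lemma 5.1** *A particle entering a parity stage has at least two successors with probability $1-O(1/p)$.*

**Proof:** Consider the time $\theta$ after its birth. By (8), with probability $1-O(1/p)$ the death clock is silent, no item rings twice, and at least three items ring. Just before the first and the third ring, the run on $R$ passes the stage. With the ringing item added, the run hands over. Both children are therefore successors. $\square$

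Parity stages with a constant $p$ are the simplest way to see where the logarithm comes from. The number of particles grows exponentially in $J$. The program has about $JSg$ variables and $O(J+g)$ robust inequalities, and by Proposition 4.3 it can sustain the process for a time of order $g\ln\lambda$. For $n=2d$ this allows $J$ of order $\sqrt{d\ln d}$ and $g$ of order $\sqrt{d/\ln d}$. To obtain the right constant we need a more efficient stage.

## 6 A slow example

The items of a *counting stage* are divided into *boxes*: $p+1$ single items $f_0,\dots,f_p$ called *relays*, $b$ *columns* of $p+1$ items each, and $p$ *pairs*. Each step queries one item of a prescribed box. The order of the steps is as follows.

```
query f_0
for k = 1, ..., p:
    round k:  query one item from each of the columns 1, ..., b,
              then one item from pair k
    if the item from pair k is intact, halt
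    query f_k
if f_p is intact, pass; otherwise hand over
```

Number the steps consecutively. The *candidates* in step $\ell$ are the items of its box that no earlier step has queried. Their number $q_\ell$ does not depend on the input. It is $1$ for a relay, $2$ for a pair, and $p+2-k$ for a column in round $k$. List the candidates in a fixed order, numbered from 0. Let $\beta_i$ be 1 if the item queried in step $i$ was broken, and 0 otherwise. Step $\ell$ queries the candidate with number
$$\sum_{i<\ell}a_{\ell i}\,\beta_i\ \bmod q_\ell,\tag{10}$$
where $(a_{\ell i})$ is a fixed triangular matrix with $a_{\ell i}\in\mathbb Z_{q_\ell}$.

The purpose of (10) is that changing one answer changes most of the later choices. A newborn child then finds exposed most of the items that its own run queries next.

**Lemma 6.1** *The matrix can be chosen so that a particle entering a counting stage has expected number of successors $\mu\ge\exp(2p^2-O(p\ln p))$.*

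**Proof:** Choose all $a_{\ell i}$ independently and uniformly. It suffices to prove the bound on average over this choice. Measure time from the birth of the particle, and divide $[0,\theta]$ into consecutive intervals
$$F_0,\ C_1,D_1,F_1,\ \dots,\ C_p,D_p,F_p,$$
where each $C_k$ has length $p\sigma$ and the others have length $\sigma$.

*Schedules.* A *schedule* consists of steps $\ell_1<\dots<\ell_r$ and times $t_1<\dots<t_r$. The steps are the $p+1$ relay steps together with $p$ column steps from each round. The time belonging to $f_k$ lies in $F_k$, and the times belonging to the column steps of round $k$ lie in $C_k$. Summed over the choices of steps, the volume of the set of schedules is
$$\sigma^{p+1}\left(\binom bp\frac{(p\sigma)^p}{p!}\right)^{p}.\tag{11}$$

Given a schedule, consider a *walker* that starts in the state of the entering particle. It has a death clock and a clock for every item of the stage, and it ignores rings of items that are not exposed. It follows the rules for particles, but has no children. Instead, at time $t_i$ it attempts a *jump*. The jump succeeds if the run on the current $R$ reaches step $\ell_i$ and the item $\gamma$ queried there is intact and exposed. The walker then replaces $X$ by $X(R\cup\{\gamma\})$ and keeps $R$. The walker is *successful* if it stays alive, all $r$ jumps succeed, and its states after the jumps are those of a line of descent ending in a successor.

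In the branching process, an intact exposed item queried in step $\ell_i$ causes births at rate 1. The child starts with fresh clocks, in exactly the state produced by the jump. Applying this $r$ times (the usual first-moment formula for lines of descent) shows that the expected number of successors is at least the integral, over all schedules, of the probability that the walker is successful. A line of descent determines its steps and birth times, so nothing is counted twice.

*The clocks.* Fix a schedule. Let $E$ be the following event on the walker's clocks in $[0,\theta]$:

- the death clock, the relays, and all items in the columns used by the schedule are silent;
- for every $k$, both items of pair $k$ ring exactly once, and they do so in $D_k$;
- every other item rings at most once.

The first two conditions concern $O(p^3)$ clocks. By (8), for large $p$,
$$\Pr[E]\ge\sigma^{2p}\,e^{-O(p^3\theta)}\,(1-S\theta^2)\ge\tfrac12\sigma^{2p}.\tag{12}$$
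The event $E$ is independent of the matrix. Fix any outcome of the clocks in $E$. Since no item rings twice, the walker does not die.

*When a jump succeeds.* The first jump succeeds because $f_0$ is intact and exposed. Consider a later jump, and assume that all earlier ones have succeeded. Let the preceding jump have been at step $\ell^-$, with item $\gamma^-$ and broken set $R^-$. This step is either $f_{k-1}$ or a column step of round $k$, for some $k$. Call the run on $R^-\cup\{\gamma^-\}$ the *old run*, and the run on the present $R$ the *new run*.

Pair $k$ was intact at the preceding jump. So the old run halts at the end of round $k$, and $X$ consists of the items of the stage that its steps did not query. In particular, the items queried in steps up to $\ell^-$ are not exposed and have not changed. The two runs therefore agree before step $\ell^-$. In step $\ell^-$ they query the same item and receive opposite answers. Also, they have the same candidates in every step of round $k$, since the candidates depend only on earlier rounds. There are two cases.

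- The present jump is at a column step $\ell$ of round $k$. All candidates are intact, and all but the one chosen by the old run are exposed. The jump succeeds iff the two runs choose differently in step $\ell$.
- The present jump is at $f_k$. Let $\ell$ be the step of pair $k$. During $D_k$ the item of this pair not chosen by the old run broke, while the other stayed intact. The relay $f_k$ is intact and exposed. So the jump succeeds iff the new run gets past pair $k$, that is, iff the two runs choose differently in step $\ell$.

In both cases we call $\ell$ the *decisive step* of the jump. If $\beta^-$ and $\beta$ are the answers of the old and the new run, the jump succeeds iff
$$\sum_{i<\ell}a_{\ell i}(\beta_i-\beta_i^-)\not\equiv0\pmod{q_\ell},\tag{13}$$
and the coefficient $\beta_i-\beta_i^-$ equals $\pm1$ for $i=\ell^-$.

If all jumps succeed, then the last one, at $f_p$, exposes the whole next stage, while the run on $R$ passes the present stage. All the earlier exposed sets came from halting runs. Hence the walker is successful.

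*Independence.* We claim that the rows of the matrix with index less than $\ell$ determine whether all earlier jumps succeed and, if they do, determine $\beta_i$ and $\beta_i^-$ for all $i<\ell$.

Before the jump at $f_{k-1}$, every exposed set is either the whole stage or comes from a run that halts before round $k$. So the evolution up to that jump, and its success, do not involve the rows of round $k$ or later. From that jump on, the items queried before round $k$ are never exposed, and this part of the run on $R$ is fixed.

Let $\Delta$ be the union of the boxes of those steps of round $k$ that precede $\ell$. The effect of a ring on $R\cap\Delta$ is determined by $X\cap\Delta$. Consider the jump at $f_{k-1}$, or a jump at a step of round $k$ before $\ell$. The new set $X\cap\Delta$ is determined by the fixed part of the run, by $R\cap\Delta$, and by the rows before $\ell$. This is because the remaining steps of the round use boxes disjoint from $\Delta$, and the run defining $X$ halts when the round ends. For a jump at such a column step, success is determined by the same data and the current $X\cap\Delta$.

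Thus the pair $(R\cap\Delta,X\cap\Delta)$ evolves, up to the present jump, without reference to row $\ell$ or any later row. This evolution determines the answers in question, which proves the claim.

Given the earlier rows, the sum in (13) is therefore uniform in $\mathbb Z_{q_\ell}$. The jump succeeds with conditional probability $1-1/q_\ell$. Multiplying over the decisive steps, we find that the walker is successful with probability
$$2^{-p}\prod_{k=1}^p\Big(1-\frac1{p+2-k}\Big)^p=2^{-p}(p+1)^{-p}.\tag{14}$$

*The count.* Since $b\sigma=p$, Stirling's formula gives
$$\binom bp\frac{(p\sigma)^p}{p!}\ge\Big(1-\frac pb\Big)^p\Big(\frac{p^p}{p!}\Big)^2=\Omega\Big(\frac{e^{2p}}p\Big).$$
The product of (11), (12) and (14) is thus at least $\exp(2p^2-O(p\ln p))$. $\square$

By (8), the lemma says that $\ln\mu\ge(2-O(\ln p/p))\sqrt{S\theta}$. This is the source of the constant 2.

**The circuit.** Put $I=p^3$, and let $J>I+1$. Stages $0,\dots,I$ are parity stages. Stages $I+1,\dots,J$ are counting stages, all with the matrix from Lemma 6.1. Let $\gamma_0$ be an item of stage 0. Then the root particle enters stage 1.

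In the parity stages, keep two successors of a particle if it has at least two, and none otherwise. By Lemma 5.1 the offspring distribution has mean $2-O(1/p)$ and variance $O(1/p)$. By (9), with probability $1-O(1/p)$ at least $\frac12(3/2)^I$ particles enter stage $I+1$. For large $p$ this number exceeds $pW$, because $\ln W=O(p^2\ln p)$.

In the counting stages the offspring variance is at most $W\mu$. A second application of (9) gives
$$\Pr\big[Z(J\theta)\ge2\mu^{J-I-1}\big]\ge1-O(1/p).\tag{15}$$

A stage has polynomially many items and steps in $p$. Its choices, including (10), can be computed by $p^{O(1)}$ gates. Whether an item is queried at the end of the run depends only on what happened in its own stage and in the preceding one. Hence there is an absolute constant $c_0\ge10$ with
$$A\le(J+1)\,p^{c_0}.$$

**The parameters.** Let $d\to\infty$, and let $n=n(d)$ satisfy
$$\frac{L}{\ln\ln n}\to\infty,\qquad\frac Ld\to0.\tag{16}$$
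With an absolute constant $c_1$ to be fixed below, set
$$p=\Big\lfloor\min\big\{L,\ (d/L)^{1/(4c_0)}\big\}\Big\rfloor,\qquad L'=L-c_1\ln\ln n,$$
$$g=\Big\lceil\sqrt{\frac{d\theta}{SL'}}\,\Big\rceil,\qquad J+1=\Big\lfloor\Big(1-\frac1p\Big)\frac d{Sg}\Big\rfloor.$$
Then $p\to\infty$ and $L'\sim L$. We check the hypotheses of Proposition 4.3 for large $d$.

Since $\theta/S=\Theta(p^{-14})$ and $\sqrt{d/L}\ge p^{2c_0}$, we have $p^{c_0+1}\le g\le\sqrt d$. With $K=(J+1)S$, this gives $A+2K\le Kp^{c_0}\le Kg/p$. Therefore
$$d_0\le(1+1/p)Kg\le d.$$
By (8),
$$J=(1+O(1/p))\sqrt{\frac{dL'}{S\theta}}=(1+O(1/p))\frac{\sqrt{dL'}}{p^2}.\tag{17}$$
As $\sqrt d\ge p^{2c_0}$, it follows that $I/J=O(1/p)$.

Next, $p\le L$ gives $U\le p^{O(1)}(J+g)\le L^{O(1)}\sqrt d$, where the exponents do not depend on $c_1$. Since $n-d=e^L\sqrt d$, we have $n\ge d+U$ and $\lambda\ge e^L/L^{O(1)}$.

For $t=J\theta$ we have $t/g\le d\theta/(Sg^2)\le L'$. Using $L\le\ln n$, we can fix $c_1$ so large that
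$$\lambda e^{-t/g}\ge\frac{(\ln n)^{c_1}}{L^{O(1)}}\ge2\ln n.$$
Then $\eta\le U/n^2\le1/n$.

By Proposition 4.3 and (15), the algorithm makes at least $\mu^{J-I-1}$ basis changes with probability $1-o(1)$. Lemma 6.1 and (17) give
$$(J-I-1)\ln\mu\ \ge\ \Big(2-O\Big(\frac{\ln p}p\Big)\Big)\sqrt{dL'}.$$
Finally, $L'/L=1-O(\ln\ln n/L)$, and $\ln p/p=O(\ln\ln n/L+(L/d)^c)$ with $c=1/(8c_0)$. Together with Corollary 2.2, this proves our main result.

**Theorem 6.2** *There is an absolute constant $c>0$ with the following property. Let $d\to\infty$, and let $n=n(d)$ and $L=\ln((n-d)/\sqrt d)$ satisfy (16); this holds, for instance, if $d+d^{1/2+\varepsilon}\le n\le e^{o(d)}$ for a fixed $\varepsilon>0$. Then there are a feasible nondegenerate linear program with $d$ variables and $n$ constraints and a regular initial basis for which the Sharir–Welzl algorithm, with probability $1-o(1)$, makes at least*
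$$\exp\big((2-\delta)\sqrt{dL}\big)\quad\text{basis changes, where}\quad\delta=O\Big(\frac{\ln\ln n}L+\Big(\frac Ld\Big)^c\Big)=o(1).$$
*In this range, the worst-case expected number of basis changes is $\exp((2+o(1))\sqrt{dL})$, both for linear programs and for basis-regular LP-type problems.* $\square$

For $2d\le n\le d^{O(1)}$ we have $L=\ln(n/\sqrt d)+O(1)=\Theta(\ln d)$, and the two bounds take the following form.

**Corollary 6.3** *For $2d\le n\le d^{O(1)}$, the worst-case expected number of basis changes, over either class of problems, is*
$$\exp\left(2\sqrt{d\ln\frac n{\sqrt d}}\ \pm\ O\Big(\sqrt{\frac d{\ln d}}\,\ln\ln d\Big)\right).$$
*In particular, for $n=2d$ it is $\exp(\sqrt{2d\ln d}\pm o(\sqrt d))$.* $\square$

## 7 Discussion and open problems

The lexicographic objective is only a convenience. Give the $i$th variable the cost $\epsilon^i$, with $\epsilon>0$ sufficiently small. This changes neither the regular bases nor the bases $B(G)$, so Theorem 6.2 also holds for an ordinary linear objective. The Sharir–Welzl algorithm is the primal Random-Facet rule applied to the dual program (see [FHZ14]). The theorem therefore also gives lower bounds for that rule, on programs of dimension $n-d$ with $n$ inequalities.

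Several questions remain. For $n=2d$, the upper and lower bounds on the exponent differ by $O(\sqrt{d/\ln d}\,\ln\ln d)$, and we do not know the second-order term. Condition (16) excludes the cases where $n-d$ is at most $\sqrt d$ times a power of $\ln d$, or where $n$ is exponential in $d$. Our initial basis is specially chosen, and it would be interesting to obtain the same bound from a uniformly random regular basis. Finally, the coupling in Section 4 relies on fresh random choices in every call. It gives no information about the one-permutation and move-to-front variants considered in [Mat94].
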